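# Singular Controls in Feedback Form for Stochastic Recursive Systems: A Rank Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with forward-backward stochastic systems driven by a regular control $u$ and a nondecreasing singular control $\xi$. A control is in feedback form if $u_t$ and the cumulative amount $\xi_t$ are Borel functions of time and the present state. We ask whether anything is lost by using only such controls. Consider linear dynamics $dX=(AX+Bu)dt+\sigma dW+Gd\xi$ with $G\neq0$, $\sigma$ of full column rank, and a compact convex control region with interior points. For every strongly convex recursive cost with positive prices for $\xi$, we prove that nothing is lost if and only if $\operatorname{rank}[\sigma,B,G]>\operatorname{rank}\sigma$. We also obtain two results for nonlinear Lipschitz systems. If $\sigma$ has full column rank and $\xi$ moves a linear coordinate that carries no noise, feedback controls are dense among all controls. If $\sigma\sigma^\top$ is bounded and uniformly elliptic, possibly depending on $u$, they form a closed, nowhere dense set.

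## 1 Introduction

Singular stochastic control goes back to the spaceship problem of Bather and Chernoff [2] and to the follower problems of [3, 11]. The controller chooses a nondecreasing process $\xi$, the fuel spent so far, and pays in proportion to it. Zhang [18, 19] combined such a control with a regular control $u$ and a recursive cost. The system is

$$
\begin{aligned}
X_t&=x_0+\int_0^t b(s,X_s,u_s)\,ds+\int_0^t\sigma(s,X_s,u_s)\,dW_s+G\xi_t,\\
Y_t&=\Phi(X_T)+\int_t^T f(s,X_s,Y_s,Z_s,u_s)\,ds+K(\xi_T-\xi_t)-\int_t^T Z_s\,dW_s,
\end{aligned}\tag{1.1}
$$

and the cost to be minimized is $J(u,\xi)=Y_0$.

For regular controls it is classical that, under suitable assumptions, functions of $(t,X_t)$ are nearly optimal; see Krylov [12] and, for smooth policies, Pradhan and Yüksel [15]. Optimal singular controls are usually described in another way, through a region at whose boundary the state is reflected; see Dianetti and Ferrari [6] and the references there. Even the formulation of closed-loop singular strategies is delicate, as Back and Paulsen [1] point out for games. In [19, Section 4.2] the two components are treated alike. A feedback there is a pair of measurable maps with

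$$
u_t=\mathbf u(t,X_t),\qquad \xi_t=\boldsymbol\xi(t,X_t),\tag{1.2}
$$

and a sufficient condition for its optimality is given.

The second identity in (1.2) requires the present state to reveal the total fuel spent. This is automatic when the fuel is a state coordinate, as in finite-fuel and irreversible investment models. In other models the controller has to write the fuel level into the state and protect it from the noise. Doing so consumes fuel, which must be recorded in turn. This leads to the following question, which we have not found in the literature.

*When is the infimum of $J$ over the controls (1.2) equal to the value of the problem?*

Our results are as follows.

- For linear systems with additive noise of full column rank, positive fuel prices and a strongly convex recursive cost, the two values agree exactly when $\operatorname{rank}[\sigma,B,G]>\operatorname{rank}\sigma$ (Theorem 9). The criterion involves neither the cost, nor the matrix $A$, nor the initial state. When it fails, there is a strictly positive gap.

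- For nonlinear Lipschitz systems with $\sigma$ of full column rank, every admissible control is a limit of feedback controls, provided that the fuel moves some noise-free linear coordinate (Theorem 4). That coordinate may be driven by all the noisy ones through the drift.

- Feedback controls form a closed, nowhere dense set if the diffusion is bounded and uniformly elliptic, even when it is controlled. The same holds for linear, possibly hypoelliptic, systems in which the controls act only in directions of the noise (Theorem 6).

The gap is deduced from two properties of the optimal displacement $G\bar\xi$, which we prove in every dimension without using any regularity of a free boundary. It is Lipschitz under rotations of the Brownian motion (Proposition 12). When the rank criterion fails, it is also locally constant at almost every time (Proposition 13).

Several ideas have earlier sources. Using a control to carry information in the state goes back to Witsenhausen [17] and Bismut [4]. Lemma 7 combines a comparison with one Gaussian step, in the spirit of Fournier and Printems [9], with a small-time Gramian bound of the type found in Seidman [16]. Rotations of the noise are used to measure smoothness on Wiener space by Geiss and Ylinen [10]. One step in the proof of Theorem 9 is a variant of the zero-one law for Malliavin differentiable indicators [14].

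Section 2 fixes the notation. Sections 3 and 4 treat the transversal and the tangential case, and Section 5 proves the rank criterion and gives an example. Section 6 contains concluding remarks. Several lemmas are proved in Appendix A.

## 2 Preliminaries and Notations

Let $W$ be the $d$-dimensional coordinate Brownian motion on Wiener space, with augmented filtration $\{\mathcal F_t\}$. The state takes values in $\mathbb R^n$. The set $U\subset\mathbb R^l$ is compact and convex with nonempty interior. The matrix $G\in\mathbb R^{n\times m}$ is nonzero with columns $G_i$, and $K=(K_1,\dots,K_m)$ is a constant row vector. We write $e_i$ for the unit vectors of $\mathbb R^m$ and $\mathbf 1=\sum_i e_i$. For processes, "a.e." and "in measure" refer to $dt\otimes dP$, and $\|\cdot\|$ is the norm of $L^{3/2}(dt\otimes dP)$. The letters $c,C$ denote positive constants that may change from line to line.

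The set $\mathcal U$ of admissible controls consists of the pairs $\alpha=(u,\xi)$ with the following properties. The process $u$ is progressively measurable and $U$-valued. The process $\xi$ is adapted, $\mathbb R^m$-valued, componentwise nondecreasing and left-continuous on $[0,T)$, with $\xi_0=0$ and $E|\xi_T|^4<\infty$. We allow a jump at $T$, so that $\mathcal U$ is complete for the distance

$$
\varrho(\alpha,\alpha')=\Big(E\Big[\int_0^T\big(|u_t-u_t'|^4+|\xi_t-\xi_t'|^4\big)dt+|\xi_T-\xi'_T|^4\Big]\Big)^{1/4}.
$$

By Lemma 2 below, this convention does not change the value. We use the following assumptions.

**(A1)** The functions $b$ and $\sigma$ are continuous, and Lipschitz in $(x,u)$ uniformly in $t$.

**(A2)** The functions $f$ and $\Phi$ are continuous, and
$$
\begin{aligned}
&|f(t,x,y,z,u)-f(t,x',y',z',u')|+|\Phi(x)-\Phi(x')|\\
&\qquad\le C(1+|x|+|x'|)(|x-x'|+|u-u'|)+C(|y-y'|+|z-z'|).
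\end{aligned}
$$

Under (A1)–(A2), system (1.1) has a unique solution, because $Y+K\xi$ solves a standard BSDE with square integrable data. We write $J(t,x;\alpha)$ and $V(t,x)$ for the cost and the value of the problem started at $(t,x)$, whose controls are adapted to the increments of $W$ after $t$. We abbreviate $J(\alpha)=J(0,x_0;\alpha)$ and $V=V(0,x_0)$.

**Definition 1.** A process $\zeta$ is a *function of the state* $X$ if $\zeta_t=F(t,X_t)$ a.e. for some Borel function $F$. A control $\alpha\in\mathcal U$ is a *feedback control* if $u$ and $\xi$ are functions of its state. The set of feedback controls is denoted by $\mathcal U_{\rm fb}$, and $V_{\rm fb}=\inf_{\mathcal U_{\rm fb}}J$.

A control is *simple* if, for a dyadic grid $0=t_0<\dots<t_N=T$,

$$
u_t=\mathsf u_i(W_{t_1},\dots,W_{t_i})\ \text{ on }(t_i,t_{i+1}],\qquad \xi_t=\sum_{t_i<t}\mathsf h_i(W_{t_1},\dots,W_{t_i}).
$$

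Here $\mathsf u_i$ and $\mathsf h_i$ are bounded and Lipschitz, with values in a compact subset of $\operatorname{int}U$ and in $[0,\infty)^m$ respectively.

**Lemma 2.** *Simple controls are dense in $\mathcal U$, and so are controls for which $\xi$ has a bounded velocity. Under (A1)–(A2),*

$$
|J(t,x;\alpha)-J(t,x';\alpha')|\le C\big(1+|x|+|x'|+\|\xi_T\|_{L^4}+\|\xi_T'\|_{L^4}\big)\big(|x-x'|+\varrho(\alpha,\alpha')\big).\tag{2.1}
$$

The proof is in Appendix A. The next lemma is the usual linearization of a Lipschitz BSDE; see El Karoui, Peng and Quenez [8].

**Lemma 3.** *Assume (A1)–(A2) and let $\alpha\in\mathcal U$. Let $(\tilde Y,\tilde Z)$ solve the backward equation in (1.1) with $f+\Delta_t$ and $\Phi(X_T)+\Delta_T$ in place of $f$ and $\Phi(X_T)$, where the added terms are adapted and square integrable. Then*

$$
\tilde Y_0-J(\alpha)=E\Big[\int_0^T\chi_t\Delta_t\,dt+\chi_T\Delta_T\Big].\tag{2.2}
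$$

*Likewise,*

$$
J(\alpha)=E\Big[\chi_T\Phi(X_T)+\int_0^T\chi_t f(t,X_t,0,0,u_t)\,dt+\int_{[0,T]}\chi_tK\,d\xi_t\Big].\tag{2.3}
$$

*In each formula, $\chi$ solves an equation $d\chi_t=\chi_t(a_t\,dt+a'_t\,dW_t)$, $\chi_0=1$, with $|a|,|a'|\le C$.*

Thus every moment of $\sup_t\chi_t$ and of $\sup_t\chi_t^{-1}$ is bounded independently of $\alpha$ and $\Delta$. By Hölder's inequality, every process $\zeta$ satisfies

$$
\|\zeta\|^2\le C\,E\int_0^T\chi_t|\zeta_t|^2dt.\tag{2.4}
$$

## 3 Feedback Controls in the Transversal Case

**Theorem 4.** *Assume (A1), and let $\sigma(t,x,u)$ have rank $d$ everywhere. Suppose that there is $\theta\in\mathbb R^n$ with $\theta^\top\sigma\equiv0$ such that either*

*(a) $\theta^\top G\ne0$, or*

*(b) $b(t,x,u)=Ax+Bu$ and $\theta^\top B\neq0$.*

*Then $\mathcal U_{\rm fb}$ is dense in $\mathcal U$. In particular, $V_{\rm fb}=V$ for every cost satisfying (A2).*

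*In case (a) the approximating controls satisfy (1.2) at every time. Their jump $\xi_{t+}-\xi_t$ and the velocity of their continuous part are also Borel functions of $(t,X_t)$.*

We will keep $\theta\cdot X$ inside one of finitely many thin, disjoint, moving strips. The strip identifies the discretized history. The position inside the strip records the fuel used to stay in it.

**Proof.** Consider case (a). After relabelling the columns and rescaling $\theta$, we have $\theta\cdot g=1$ with $g=G_1$. By Lemma 2 it suffices to approximate a simple control, which we call the target. Let $L$ bound the components of its fuel.

We choose, in this order, a large radius $M>|x_0|$, a small $\varepsilon\le1/(8T)$, a small $\delta$, and a small step $h$ such that the times $s_k=kh$ refine the grid of the target. We require that $b$, $\theta\cdot b$ and $\sigma$ differ by at most $\varepsilon$ between $(t,x,u)$ and $(s,y,u)$ whenever $|x|\le M$, $|x-y|\le\delta$ and $|t-s|\le h$. Below, $C$ is independent of all these parameters, and $C_M$ depends only on $M$ among them.

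*Step 1: a finite tree.* Let $\Gamma$ be a finite $\varepsilon h$-net of the ball $\{|x|\le M\}$, and let $\pi:\mathbb R^n\to\Gamma$ be a Borel nearest-point map. A node of depth $k<T/h$ is a sequence $\nu=(x_0,x_1,\dots,x_k)$ with $x_1,\dots,x_k\in\Gamma$. Its parent is denoted by $\nu'$.

We attach data to the nodes recursively. At the root put $w_\nu=0$ and $\xi_{\nu'}=0$. At any other node put

$$
w_\nu=w_{\nu'}+\sigma_{\nu'}^\dagger\,(x_k-y_{\nu'}-hb_{\nu'}),
$$

where $\dagger$ denotes the Moore–Penrose inverse. Let $(u_\nu,\xi_\nu)$ be the value of the target on $(s_k,s_{k+1}]$ when $W_{s_0},\dots,W_{s_k}$ are replaced by the vectors $w$ along the branch leading to $\nu$. Finally set

$$
y_\nu=x_k+G(\xi_\nu-\xi_{\nu'}),\qquad b_\nu=b(s_k,y_\nu,u_\nu),\qquad \sigma_\nu=\sigma(s_k,y_\nu,u_\nu).
$$

*Step 2: disjoint strips.* Choose pairwise distinct slopes $v_\nu\in(\theta\cdot b_\nu+\varepsilon,\ \theta\cdot b_\nu+2\varepsilon)$, and let $\bar v>\max_\nu|v_\nu|$. We define tracks $r_\nu$ on $(s_k,s_{k+1}]$ by induction on the depth. For the root, put $r_{\nu'}(0)=\theta\cdot x_0$. For $\nu$ of depth $k$, let

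$$
\ell_\nu(t)=r_{\nu'}(s_k)+\theta^\top G(\xi_\nu-\xi_{\nu'})+v_\nu(t-s_k),\qquad t\in\mathbb R.
$$

The lines of depth $k$ meet one another at finitely many times. Start a clock at $s_k$, let it run at unit speed, and make it skip a small neighbourhood of each meeting time. Write its reading at time $t$ as $t+\gamma_k(t)$. Then $\gamma_k$ is a nondecreasing, left-continuous step function, and we can arrange that $0\le\gamma_k\le\varepsilon h/(2\bar v)$. Define

$$
r_\nu(t)=\ell_\nu(t)+(v_\nu+\bar v)\gamma_k(t)=\ell_\nu\big(t+\gamma_k(t)\big)+\bar v\gamma_k(t).
$$

By the first expression, $r_\nu-\ell_\nu$ is nondecreasing and takes values in $[0,\varepsilon h]$. By the second, distinct tracks of the same depth stay a positive distance apart. Fix $\kappa\in(0,\frac12]$ smaller than all these distances. The strips $[r_\nu(t),r_\nu(t)+\kappa]$ of a given depth are then disjoint at every time.

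*Step 3: a provisional control.* On $(s_k,s_{k+1}]$ let $\nu=\nu(t)=(x_0,\pi(X_{s_1}),\dots,\pi(X_{s_k}))$, and use

$$
u_t=u_\nu,\qquad\xi_t=\xi_\nu+\eta_te_1,\qquad
(1-\kappa)\eta_t=\int_0^t\big(v_{\nu(s)}-\theta\cdot b(s,X_s,u_s)\big)ds+I_t,
$$

where $I_0=0$ and $I_t=I_{s_k}+(v_\nu+\bar v)\gamma_k(t)$. On each step this is a Lipschitz SDE for $(X,\eta)$. We have $r_\nu(t)=\theta\cdot x_0+\theta^\top G\xi_\nu+\int_0^tv_{\nu(s)}ds+I_t$ and $\theta^\top\sigma=0$. Hence

$$
\theta\cdot X_t=r_{\nu(t)}(t)+\kappa\eta_t.\tag{3.1}
$$

Define the stopping time

$$
\tau=\inf\big\{t<T:\ |X_{t+}|\ge M\ \text{ or }\ |X_{t+}-y_{\nu(t+)}|\ge\delta\big\}\wedge T.
$$

For $0<t\le\tau$, left-continuity gives $|X_t|\le M$ and $|X_t-y_{\nu(t)}|\le\delta$, so that $0\le v_\nu-\theta\cdot b\le3\varepsilon$. Up to $\tau$, including the jump planned at $\tau$, the process $\eta$ is therefore nondecreasing and gains at most $8\varepsilon h$ per step. In particular $0\le\eta\le8\varepsilon T\le1$.

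Since the fuel is bounded up to $\tau$, we have $E\sup_{t\le\tau}|X_{t+}|^8\le C$. Within a step, and up to $\tau$, the difference $X_{t+}-y_\nu$ is $\int_{s_k}^t\sigma\,dW$ plus terms bounded by $C_Mh$. The Burkholder–Davis–Gundy (BDG) inequality then gives, for small $h$,

$$
P(\tau<T)\le CM^{-8}+C_Mh\delta^{-4}\le 2CM^{-8}.\tag{3.2}
$$

*Step 4: the control after $\tau$.* Fix $u^0\in U$ and $\lambda\ge8$. For $j\ge1$ put

$$
R_j=M\lambda^{2j-1},\qquad \Xi_j=(L+1)\mathbf 1+\frac{R_j}{|g|}e_1,\qquad \mathcal S_j=\{R_j/\lambda<|x|\le\lambda R_j\}.
$$

The shells $\mathcal S_j$ partition $\{|x|>M\}$. If $\tau<T$, we cancel the planned jump and raise the fuel to $\Xi_1$ instead. This starts stage 1. During stage $j$ we keep $(u,\xi)=(u^0,\Xi_j)$. If $|X|$ reaches $2R_j/\lambda$ or $\lambda R_j$ before $T$, we raise the fuel to $\Xi_{j+1}$ and start stage $j+1$.

For large $M$, stage $j$ starts within distance $2R_j/\lambda$ of $R_jg/|g|$, and the state remains in $\mathcal S_j$ throughout the stage. For the stage to end, $\log|X|$ must move by at least $\log(3\lambda/8)$. The drift and diffusion coefficients of $\log|X|$ are bounded on $\{|x|\ge1\}$. So a stage ends before $T$ with conditional probability at most $Ce^{-c\log^2\lambda}$.

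Fix $\lambda$, independently of $M$, so that this probability is at most $\frac12\lambda^{-8}$. Almost surely there are then finitely many stages, and by (3.2),

$$
E\big[|\xi_T|^4;\tau<T\big]\le\sum_{j\ge1}|\Xi_j|^4(2\lambda^{8})^{-(j-1)}P(\tau<T)\le CM^{-4}.\tag{3.3}
$$

The resulting control $\alpha$ is admissible.

*Step 5: the feedback maps.* For $t\in(s_k,s_{k+1}]$, $|x|\le M$, and $\theta\cdot x$ in the strip of a node $\nu$ of depth $k$, define

$$
\mathbf u(t,x)=u_\nu,\qquad\boldsymbol\xi(t,x)=\xi_\nu+\kappa^{-1}\big(\theta\cdot x-r_\nu(t)\big)e_1.
$$

Let $(\mathbf u,\boldsymbol\xi)=(u^0,\Xi_j)$ on $\mathcal S_j$, and $(u^0,0)$ everywhere else. By (3.1), identity (1.2) holds for every $t$, if we set $u_0=u^0$.

Moreover, $(t,X_t)$ determines either the pair $(\nu(t),\eta_t)$ or the current stage. Hence it determines the velocity of $\eta$, the next node, the planned jump, and whether that jump is cancelled.

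*Step 6: the distance to the target.* Let $s_{k+1}\le\tau$, and let $\nu$ be the node in use on $(s_k,s_{k+1}]$. Then

$$
\pi(X_{s_{k+1}})-y_\nu-hb_\nu=\sigma_\nu(W_{s_{k+1}}-W_{s_k})+\int_{s_k}^{s_{k+1}}(\sigma-\sigma_\nu)\,dW+O(\varepsilon h).
$$

Here $|\sigma-\sigma_\nu|\le\varepsilon$, $\sigma_\nu^\dagger\sigma_\nu=I$ and $|\sigma_\nu^\dagger|\le C_M$. Summing over $k$ and using the BDG inequality,

$$
E\big[\max_k|w_{\nu(s_k+)}-W_{s_k}|^4;\tau=T\big]\le C_M\varepsilon^4.
$$

The target is a Lipschitz function of $W$, and $\eta\le8\varepsilon T$. Together with (3.2) and (3.3), this gives $\varrho(\alpha,\text{target})^4\le C_M\varepsilon^4+CM^{-4}$. Case (a) follows.

*Case (b).* Choose $\bar e\in\mathbb R^l$ with $\theta^\top B\bar e=1$. Take $\gamma_k=0$ and $\kappa=0$, and replace the provisional control by

$$
\xi_t=\xi_\nu,\qquad u_t=u_\nu+\dot\eta_t\bar e,\qquad\dot\eta_t=v_\nu-\theta\cdot b(t,X_t,u_\nu).
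$$

Up to $\tau$ we have $|\dot\eta|\le3\varepsilon$, so $u_t\in U$ for small $\varepsilon$. The state equation is that of Step 3 with $B\bar e$ in place of $g$, and $\theta\cdot X_t=\ell_\nu(t)$. Except at the finitely many meeting times, $(t,X_t)$ determines $\nu$, and hence $(u_t,\xi_t)$. Step 4 applies with any nonzero column of $G$, and the estimates are unchanged. $\square$

**Remark 5.** The definition in [19] also asks that the closed-loop equation have a solution from every initial pair $(t,x)$. The maps in Step 5 have this property. From the ball one jumps at once to stage 1, and from $\mathcal S_j$ to stage $j+1$.

## 4 Feedback Controls in the Tangential Case

In this section we assume (A1) and one of the following conditions.

**(N1)** The matrix $\sigma$ is constant, $G=\sigma\Lambda$, and $b(t,x,u)=Ax+\sigma\beta(t,x,u)$, where $A,\Lambda$ are constant matrices and $\beta$ is continuous with linear growth.

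**(N2)** The eigenvalues of $\sigma\sigma^\top(t,x,u)$ lie in a fixed interval $[\delta_0,\delta_0^{-1}]$ with $\delta_0>0$.

**Theorem 6.** *Assume (A1), and (N1) or (N2).*

*(i) Let $\alpha^i\in\mathcal U$, with $\xi^i_T$ bounded in probability, and let $\zeta^i$ be a function of the state $X^i$. If $(X^i,\zeta^i)\to(X,\zeta)$ in measure, then $\zeta$ is a function of $X$.*

*(ii) Let $\zeta$ be a function of the state of an admissible control. Suppose that for a.e. $(s,\omega)$ the path of $\zeta$ is constant on some interval $[s,s+\delta]$, $\delta>0$. Then $\zeta$ takes its values a.e. in a fixed countable set.*

*(iii) The set $\mathcal U_{\rm fb}$ is closed and nowhere dense in $\mathcal U$.*

We first make a reduction. Under (N1), the process $X_t-e^{At}x_0$ stays in the $A$-invariant subspace $H=\sum_j\operatorname{Range}(A^j\sigma)$. Taking this process as the state, we may assume that $H=\mathbb R^n$. Then $Q_r=\int_0^re^{As}\sigma\sigma^\top e^{A^\top s}ds$ is invertible for $r>0$. Let $p_r(x,\cdot)$ be the Gaussian law with mean $e^{Ar}x$ and covariance $Q_r$.

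We collect the controlled terms into a process $D$ of finite variation:

$$
\begin{aligned}
&\text{(N1):}&&D_t=\textstyle\int_0^t\beta\,ds+\Lambda\xi_t,&&dX=AX\,dt+\sigma\,dW+\sigma\,dD,\\
&\text{(N2):}&&D_t=\textstyle\int_0^tb\,ds+G\xi_t,&&dX=\sigma\,dW+dD.
\end{aligned}
$$

Its variation on $[0,t]$ is denoted by $|D|_t$. If the variables $\xi^i_T$ are bounded in probability, so are the $|D^i|_T$. This follows by stopping when $|\xi^i|$ exceeds a large level and using linear growth.

**Lemma 7.** *Under (N1), for $s<t<T$,*

$$
\big\|P(X_t\in\cdot\mid\mathcal F_s)-p_{t-s}(X_s,\cdot)\big\|_{\rm TV}\le C\,E\Big[\int_{[s,t)}(t-r)^{-1/2}d|D|_r\,\Big|\,\mathcal F_s\Big].\tag{4.1}
$$

*For almost every $t$, the law of $X_t$ is absolutely continuous.*

**Lemma 8.** *Under (N1) or (N2), there are $q\ge1$ and, for each $h\in(0,T)$, probability measures $\mathsf k_h(s,x)$ on $(s,s+h)\times\mathbb R^n$ with the following properties. They are absolutely continuous. For fixed $h$, the map $x\mapsto\mathsf k_h(s,x)$ is uniformly continuous in total variation, uniformly in $s$. Finally, let $\varphi_s(\omega;t,y)\in[0,1]$ be jointly measurable, and $\mathcal F_s$-measurable in $\omega$. Then, for every control and every $R>0$,*

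$$
c\,E\int_0^{T-h}\big(\mathsf k_h(s,X_s)\varphi_s\big)^qds\le\frac1hE\int_0^{T-h}\!\!\int_s^{s+h}\varphi_s(t,X_t)\,dt\,ds+CR\sqrt h+CP(|D|_T>R).\tag{4.2}
$$

Here $\mathsf k\varphi$ is the integral of $\varphi$ against $\mathsf k$. Both lemmas are proved in Appendix A.

**Proof of Theorem 6.** (i) Working componentwise and applying a homeomorphism, we may assume that $\zeta^i_t=F^i(t,X^i_t)$ with $F^i$ and $\zeta$ valued in $[0,1]$. Put $F^i_h(s,x)=\mathsf k_h(s,x)F^i$. Apply (4.2) with $\varphi_s=|F^i-\zeta^i_s|$:

$$
c\,E\int_0^{T-h}\big|F^i_h(s,X_s^i)-\zeta^i_s\big|^qds\le\frac1h\int_0^hE\int_0^{T-h}|\zeta^i_{s+r}-\zeta^i_s|\,ds\,dr+CR\sqrt h+CP(|D^i|_T>R).
$$

For fixed $h$ the functions $F^i_h(s,\cdot)$ are uniformly equicontinuous. As $i\to\infty$, we may therefore replace $X^i,\zeta^i$ by $X,\zeta$ on both sides. Next let $h\to0$, using the continuity of translations in $L^1$, and then let $R\to\infty$. We obtain

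$$
\lim_{h\to0}\limsup_{i\to\infty}E\int_0^{T-h}\big|F^i_h(s,X_s)-\zeta_s\big|^qds=0.
$$

So $\zeta$ is a limit in measure of Borel functions of $(s,X_s)$, and is itself such a function.

(ii) Let $\zeta_t=F(t,X_t)$, and take $\varphi_s=1_{\{F\ne\zeta_s\}}$ in (4.2). By dominated convergence, the right side tends to zero as $h\to0$ and then $R\to\infty$. Hence, for a.e. $(s,\omega)$, there is an $h$ with $\mathsf k_h(s,X_s)\varphi_s<1$. The level set $\{F=\zeta_s(\omega)\}$ then has positive Lebesgue measure in $[0,T]\times\mathbb R^n$. Only countably many level sets of $F$ have positive measure.

(iii) Convergence in $\varrho$ implies convergence of the states in measure, so $\mathcal U_{\rm fb}$ is closed by (i). Take a simple control and a time $t^*\in(t_{N-1},T)$. Add to its fuel a jump of size $\varepsilon\exp(-|W_{t^*}-W_{t_{N-1}}|)e_1$ at $t^*$. The new fuel is piecewise constant, and its law has no atoms after $t^*$. By (ii) it is not a function of the state. Such controls are dense by Lemma 2. $\square$

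## 5 The Value of Feedback Controls for Convex Recursive Systems

We now impose the following assumption.

**(A3)** We have $b(t,x,u)=Ax+Bu$, and $\sigma$ is a constant matrix of rank $d$. All prices $K_i$ are positive. The function $\Phi$ is convex and bounded below. For some $c_0>0$, the function $f-c_0(|x|^2+|u|^2)$ is convex in $(x,y,z,u)$.

**Theorem 9.** *Assume (A2)–(A3). For every initial state $x_0$,*

$$
V_{\rm fb}=V\quad\Longleftrightarrow\quad\operatorname{rank}[\sigma,B,G]>d.
$$

*If $\operatorname{rank}[\sigma,B,G]=d$, the infimum of $J$ remains strictly larger than $V$ even over all controls for which only $G\xi$ is required to be a function of the state.*

### 5.1 The Optimal Control

Let $\mathcal U^N$ be the set of controls for which $\xi$ is absolutely continuous with $0\le\dot\xi^i\le N$ for all $i$. Its value function is denoted by $V^N$.

**Lemma 10.** *Assume (A2)–(A3). The following statements hold for every initial time, both in $\mathcal U$ and in $\mathcal U^N$, with constants independent of $N$.*

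*(i) The cost is convex in $(x,\alpha)$. For two controls with the same initial state,*

$$
\tfrac12J(\alpha)+\tfrac12J(\alpha')-J\big(\tfrac{\alpha+\alpha'}2\big)\ge c\|X-X'\|^2+c\|u-u'\|^2.\tag{5.1}
$$

*In particular, all optimal controls have the same state a.e.*

*(ii) With $\chi$ as in (2.3),*

$$
J(\alpha)\ge E\Big[\inf_t\chi_t\,\Big(K\xi_T+c\int_0^T|X_t|^2dt\Big)\Big]-C.\tag{5.2}
$$

*The value function is convex in $x$ and lies between $-C$ and $C(1+|x|^2)$.*

*(iii) Let $\alpha$ be optimal and $t<T$. For almost every past $\omega$ up to time $t$, the continuation $\alpha^{t,\omega}$ is optimal from $(t,X_t(\omega))$, and $Y_t(\omega)$ is the value at that point.*

**Lemma 11.** *Under (A2)–(A3), there is an optimal control $\bar\alpha=(\bar u,\bar\xi)\in\mathcal U$.*

The proofs are in Appendix A. We write $(\bar X,\bar Y,\bar Z)$ for the optimal trajectory. Since an initial jump is allowed, we also have

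$$
V(t,x)\le V(t,x+aG_i)+K_ia,\qquad a\ge0.\tag{5.3}
$$

Let $W'$ be an independent copy of $W$. For a functional $\zeta=\zeta(W)$, put $\zeta^\varepsilon=\zeta(W\cos\varepsilon+W'\sin\varepsilon)$. By rotation invariance, the law of $(\zeta^{a},\zeta^{a+\varepsilon})$ does not depend on $a$.

**Proposition 12.** *Under (A2)–(A3), $\ \|G\bar\xi^{\,\varepsilon}-G\bar\xi\|\le C\varepsilon$ for $0\le\varepsilon\le\pi/2$.*

**Proof.** Let $\rho=\cos\varepsilon$, and let $\mathsf M\zeta=E[\zeta^\varepsilon\mid W]$ be the Mehler operator. It is a positive contraction of every $L^p$, it preserves adaptedness, and $\mathsf M\int Z\,dW=\rho\int\mathsf MZ\,dW$. Hence $\tilde\alpha=\mathsf M\bar\alpha$ is admissible. Its state is

$$
\tilde X=\mathsf M\bar X+(1-\rho)\mathcal N,\qquad\mathcal N_t=\int_0^te^{A(t-s)}\sigma\,dW_s.
$$

The pair $(\mathsf M\bar Y,\rho\mathsf M\bar Z)$ solves the backward equation for $\tilde\alpha$, with the added terms

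$$
\begin{aligned}
\Delta_t&=\mathsf M\big[f(t,\bar X,\bar Y,\bar Z,\bar u)\big]-f(t,\tilde X,\mathsf M\bar Y,\rho\mathsf M\bar Z,\mathsf M\bar u),\\
\Delta_T&=\mathsf M\big[\Phi(\bar X_T)\big]-\Phi(\tilde X_T).
\end{aligned}
$$

Jensen's inequality, (A3) and (A2) give

$$
\begin{aligned}
\Delta_t&\ge c_0E\big[|\bar X^\varepsilon_t-\mathsf M\bar X_t|^2+|\bar u^\varepsilon_t-\mathsf M\bar u_t|^2\,\big|\,W\big]-C(1-\rho)\big[(1+|\mathsf M\bar X_t|+|\mathcal N_t|)|\mathcal N_t|+|\mathsf M\bar Z_t|\big],\\
\Delta_T&\ge-C(1-\rho)(1+|\mathsf M\bar X_T|+|\mathcal N_T|)|\mathcal N_T|.
\end{aligned}
$$

The factors multiplying $1-\rho$ are bounded in $L^2$, uniformly in $\varepsilon$. Moreover $\mathsf M\bar Y_0=V\le J(\tilde\alpha)$. So (2.2) and (2.4) yield

$$
\|\bar X^\varepsilon-\mathsf M\bar X\|^2+\|\bar u^\varepsilon-\mathsf M\bar u\|^2\le C(1-\rho)\le C\varepsilon^2.
$$

The same holds for $-\varepsilon$, with the same operator $\mathsf M$. Therefore $\|\bar X^{2\varepsilon}-\bar X\|=\|\bar X^{\varepsilon}-\bar X^{-\varepsilon}\|\le C\varepsilon$, and likewise for $\bar u$. The claim follows from

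$$
G\bar\xi_t=\bar X_t-x_0-\int_0^t(A\bar X_s+B\bar u_s)\,ds-\sigma W_t.\tag{5.4}
$$
$\square$

When $\operatorname{rank}[\sigma,B,G]=d$, condition (N1) holds. We then make the reduction to $H=\mathbb R^n$ of Section 4, which preserves (A2)–(A3).

**Proposition 13.** *Assume (A2)–(A3) and $\operatorname{rank}[\sigma,B,G]=d$.*

*(i) For a.e. $(t,\omega)$, the path of $G\bar\xi$ is constant on some interval $[t,t+\delta]$, $\delta>0$.*

*(ii) The process $G\bar\xi$ is not deterministic.*

**Proof.** (i) Fix $t\in(0,T)$ such that $\bar X_t$ has an absolutely continuous law and $\bar\xi_{t+}=\bar\xi_t$ a.s. By Lemma 7, almost every $t$ qualifies. Fix $i$ with $G_i\neq0$, and let

$$
\mathcal E=\{\bar\xi^i_r>\bar\xi^i_t\text{ for all }r>t\}\in\mathcal F_{t+}=\mathcal F_t.
$$

It suffices to show that $P(\mathcal E)=0$. After removing a null set, $\mathcal E$ is a Borel set of pasts $\omega$ for which the continuation $\bar\alpha^{t,\omega}$ has three properties. It is optimal, it has no jump at $t$, and its $i$th fuel component $\xi^i$ is a.s. positive on $(t,T]$.

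Take $\omega\in\mathcal E$, and put $x=\bar X_t(\omega)$ and $\psi(a)=V(t,x+aG_i)+K_ia$. The function $\psi$ is convex, and nondecreasing by (5.3).

For $a>0$, replace $\xi^i$ by $\xi^i\vee a$ on $(t,T]$. The new control begins with the jump $ae_i$, so its cost is at least $\psi(a)$. Its distance from $\bar\alpha^{t,\omega}$ is $o(a)$ as $a\to0$, because $(a-\xi^i_r)^+/a\le1_{\{\xi^i_r<a\}}\to0$ for $r>t$. By (2.1), $\psi(a)\le\psi(0)+o(a)$. A nondecreasing convex function with zero right derivative at $0$ is constant on $(-\infty,0]$. Hence

$$
V(t,x-aG_i)=K_ia+V(t,x),\qquad a>0.\tag{5.5}
$$

Suppose that $\bar X_t(\omega')=x-aG_i$ for some $\omega'\in\mathcal E$ and $a>0$. By (5.5), it is optimal from this point to jump by $ae_i$ and then follow $\bar\alpha^{t,\omega}$. The resulting state has right limit $x$ at time $t$. Under the optimal control $\bar\alpha^{t,\omega'}$, the right limit is $x-aG_i$. This contradicts the uniqueness in Lemma 10(i).

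Thus the analytic set $\bar X_t(\mathcal E)$ meets each line parallel to $G_i$ in at most one point. By Fubini's theorem it is Lebesgue null, and so $P(\mathcal E)=0$.

(ii) Suppose that $G\bar\xi$ is deterministic, and fix $t\in(0,T)$. The drift $B\bar u$ is bounded and lies in the range of $\sigma$. By Girsanov's theorem, the law of $\bar X_t$ is equivalent to a nondegenerate Gaussian law.

For $r\ge t$, the difference $\bar X_r-e^{A(r-t)}\bar X_t$ is a bounded term plus a Gaussian term independent of $\mathcal F_t$. Lemma 10(iii), together with (5.2) for the problem started at $t$, then gives $V(t,\bar X_t)\ge c|\bar X_t|^2-C$ a.s. Since $V(t,\cdot)$ is continuous, $V(t,x)\ge c|x|^2-C$ for all $x$. But (5.3) gives $V(t,-aG_i)\le V(t,0)+K_ia$. For $G_i\ne0$ and large $a$, this is a contradiction. $\square$

### 5.2 Proof of Theorem 9

If $\operatorname{rank}[\sigma,B,G]>d$, there is $\theta$ with $\theta^\top\sigma=0$ and $\theta^\top[B,G]\neq0$. Theorem 4 gives $V_{\rm fb}=V$.

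Now let $\operatorname{rank}[\sigma,B,G]=d$. Suppose that $J(\alpha^i)\to V$ and that each $G\xi^i$ is a function of the state $X^i$. By (5.1) with $\alpha'=\bar\alpha$, we have $(X^i,u^i)\to(\bar X,\bar u)$ in $L^{3/2}$. By (5.4) and its analogue for $\alpha^i$, the processes $G\xi^i$ converge to $\zeta:=G\bar\xi$ in $L^{3/2}$. By (5.2), the variables $\xi^i_T$ are bounded in probability. Theorem 6(i) therefore shows that $\zeta$ is a function of $\bar X$.

By Proposition 13(i) and Theorem 6(ii), $\zeta$ takes its values a.e. in a countable set. For each value $a$ we have $1_{\{\zeta^\varepsilon=a\}}\to1_{\{\zeta=a\}}$ in $L^1$ as $\varepsilon\to0$, because rotations act continuously on $L^1$. Hence

$$
m(\varepsilon):=(dt\otimes dP)\{\zeta^\varepsilon\ne\zeta\}\longrightarrow0.
$$

Hölder's inequality and Proposition 12 give

$$
\|\zeta^\varepsilon-\zeta\|_{L^1}\le\|\zeta^\varepsilon-\zeta\|\,m(\varepsilon)^{1/3}=o(\varepsilon).
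$$

By rotation invariance and the triangle inequality,

$$
\|\zeta^{\pi/2}-\zeta\|_{L^1}\le j\,\|\zeta^{\pi/(2j)}-\zeta\|_{L^1}\longrightarrow0\qquad(j\to\infty).
$$

Since $\zeta^{\pi/2}$ is an independent copy of $\zeta$, the process $\zeta$ is deterministic. This contradicts Proposition 13(ii). $\square$

**Remark 14.** The gap persists for weak closed-loop solutions, which are allowed in [19]. Let a control be adapted to a larger filtration for which $W$ is a Brownian motion, so that the backward equation contains an additional orthogonal martingale. Conditioning on $W$ removes this martingale and, by Jensen's inequality and (2.2), does not increase the cost. Hence $\bar\alpha$ remains optimal on every such space. Lemmas 3 and 8 and inequalities (5.1) and (5.2) hold there with the same proofs and constants. The proof of Theorem 6(i) uses only that $(X^i-\bar X,\zeta^i-\zeta)\to0$ in measure, so the underlying space may depend on $i$.

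### 5.3 Example

**Example 15.** Let $d=m=1$, $K>0$, $\Phi=0$ and $f=|x|^2+|u|^2-ry+\kappa|z|$ with $r,\kappa\ge0$. This is a discounted quadratic cost with ambiguity about the drift, and it satisfies (A2)–(A3). For every initial state, Theorem 9 gives the following.

| Dynamics | Conclusion |
|---|---|
| $dX=dW+d\xi$ | $V_{\rm fb}>V$ |
| $dX^1=dW+d\xi,\quad dX^2=X^1dt$ | $V_{\rm fb}>V$ |
| $dX^1=dW,\quad dX^2=X^1dt+d\xi$ | $V_{\rm fb}=V$ |
| $dX^1=dW+d\xi,\quad dX^2=(X^1+u)dt$ | $V_{\rm fb}=V$ |

The first row is the monotone follower. The second and third rows have the same uncontrolled dynamics, whose transition density is smooth and positive. Smoothness of the transition density therefore does not decide the question. The last row shows that an arbitrarily weak regular control in the noise-free direction closes the gap of the second row.

## 6 Concluding remarks

For linear systems with strongly convex recursive costs, feedback controls in the sense of [19] approach the value exactly when some control direction leaves the range of the noise. Otherwise they do not even contain a minimizing sequence. The following questions are not settled here.

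- Theorem 4 uses a linear noise-free coordinate. It is natural to ask whether it suffices for $G$ to be transversal to the Lie algebra generated by the columns of $\sigma$.

- Theorem 6 covers nonlinear uniformly elliptic systems, but our proof of a gap uses linear dynamics and strong convexity. It also gives no explicit lower bound for $V_{\rm fb}-V$.

- In the transversal case we prove that the two infima agree. We do not determine when an optimal feedback control exists.

## Appendix A. Proofs of Lemmas

**Proof of Lemma 2.** Replace $\xi$ by $\xi_{t_i}$ on $(t_i,t_{i+1}]$, except on the last interval, where we use $E[\xi_T\mid\mathcal F_{t_{N-1}}]$. These controls converge in $\varrho$, by left-continuity and martingale convergence. Approximate $u$ by adapted step processes, and contract it slightly towards an interior point of $U$. Then approximate the values of $u$ and the increments of $\xi$ by bounded Lipschitz cylindrical functions with the required ranges, refining the grid. This gives simple controls. Spreading each jump over a short subsequent interval gives bounded velocities.

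Gronwall's lemma applied to $X-G\xi$ gives
$$
E\Big[\int_t^T|X_s-X'_s|^4ds+|X_T-X_T'|^4\Big]\le C(|x-x'|+\varrho)^4.
$$
The $L^2$ stability estimate for the BSDE solved by $Y+K\xi$ and the Cauchy–Schwarz inequality then give (2.1). $\square$

**Proof of Lemma 7.** Let $z\in\mathbb R^n$ and $h\in(0,T]$, and put $y(r)=\sigma^\top e^{A^\top hr}z$. Each component of $y$ solves the monic linear differential equation of order $n$ given by the characteristic polynomial of $hA$. Its coefficients range over a compact set as $h$ varies in $[0,T]$. By compactness of the set of normalized initial data,

$$
|y(1)|^2\le C\int_0^1|y(r)|^2dr=Ch^{-1}z^\top Q_hz.
$$

Equivalently, $|Q_h^{-1/2}e^{Ah}\sigma|\le Ch^{-1/2}$.

Let $\varphi$ be smooth with compact support and $|\varphi|\le1$, and put $w(r,x)=\int\varphi\,dp_{t-r}(x,\cdot)$. Differentiating the Gaussian density gives $|\sigma^\top\nabla w(r,x)|\le C(t-r)^{-1/2}$. The function $w$ solves the backward equation of the uncontrolled linear system. So Itô's formula for $w(r,X_r)$ on $[s,t]$ leaves only a martingale and the terms coming from $D$. These terms, including the jumps, are bounded by $C\int_{[s,t)}(t-r)^{-1/2}d|D|_r$. Taking the supremum over a countable dense family of $\varphi$ proves (4.1).

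By Fubini's theorem, $E\int_{[0,t)}(t-r)^{-1/2}d|D|_r<\infty$ for almost every $t$. For such $t$, let $s\uparrow t$ in (4.1). The law of $X_t$ is then a limit in total variation of absolutely continuous laws. $\square$

**Proof of Lemma 8.** We first prove that, when $E|D|_T<\infty$,

$$
c\big(\mathsf k_h(s,X_s)\varphi\big)^q\le E\Big[\frac1h\int_s^{s+h}\varphi(t,X_t)\,dt+\frac{C}{\sqrt h}\big(|D|_{s+h}-|D|_s\big)\,\Big|\,\mathcal F_s\Big]\tag{A.1}
$$

for continuous deterministic $\varphi$ with values in $[0,1]$.

Under (N1), take $\mathsf k_h(s,x)(dt,dy)=h^{-1}dt\,p_{t-s}(x,dy)$ and $q=1$. Then (A.1) follows by integrating (4.1) in $t$.

Under (N2), let $\mathsf k_h(s,x)$ be the uniform law on $(s+\frac h2,s+\frac{3h}4)\times B_{\sqrt h/2}(x)$. By conditioning and scaling we may take $s=0$, $h=1$ and $X_0=0$. Let $\mathcal C=(0,1)\times B_1$, and let $\mathcal A$ be the set of symmetric matrices with eigenvalues in $[\delta_0,\delta_0^{-1}]$. We use two known results, with constants depending only on $n$ and $\delta_0$.

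1. By Dong, Krylov and Li [7, Theorem 1.1], the equation
$$
w_t+\min_{a\in\mathcal A}\tfrac12\operatorname{tr}(aD^2w)+\varphi=0\quad\text{in }\mathcal C,
$$
with zero terminal and lateral data, has a solution whose $W^{1,2}_{n+3}(\mathcal C)$ norm is at most $C$. Hence $|\nabla w|\le C$ by Sobolev embedding, and $w\ge0$ by the maximum principle.

2. Let $w\ge0$ belong to $W^{1,2}_{n+3}(\mathcal C)$ and satisfy $w_t+\frac12\operatorname{tr}(a(t,x)D^2w)\le-\varphi$, where $a$ is measurable and $\mathcal A$-valued and $0\le\varphi\le1$. Then
$$
w(0,0)\ge c\Big(\int_{(1/2,3/4)\times B_{1/2}}\varphi\Big)^q
$$
for some $q\ge1$. This is the Krylov–Safonov type lower bound for supersolutions; see Krylov [13].

The second result applies to the solution given by the first. Extend $w$ by zero outside $B_1$. Since $w\ge0$, the extension adds a positive semidefinite measure to $D^2w$. Thus, for every constant $a\in\mathcal A$,

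$$
w_t+\tfrac12\operatorname{tr}(aD^2w)+\varphi\ge0
$$

in the sense of distributions on $(0,1)\times\mathbb R^n$. After mollifying $w$ and $\varphi$, this holds pointwise for all $a\in\mathcal A$. Apply Itô's formula, bound the terms coming from $D$ by $C|D|_1$, and remove the mollification. We get

$$
w(0,0)\le E\int_0^1\varphi(t,X_t)\,dt+CE|D|_1,
$$

which proves (A.1). In both cases the stated properties of $\mathsf k_h$ follow from its explicit form.

Write the first term on the right of (A.1) using a regular conditional law. Outside a single null set, (A.1) holds for a countable dense family of continuous $\varphi$. By approximation in $L^1$ of the sum of the two measures involved, it then holds for all Borel $\varphi$ with values in $[0,1]$. So we may insert $\varphi_s$.

Finally, stop $D$ at $\inf\{t:|D|_{t+}>R\}$, omitting the jump at that time. The stopped process has variation at most $R$, and the state is unchanged on $\{|D|_T\le R\}$. Apply (A.1) to the modified state and integrate in $s$, using $\int_0^{T-h}(|D|_{s+h}-|D|_s)\,ds\le hR$. This gives (4.2). $\square$

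**Proof of Lemma 10.** (i) The state is affine in $(x,\alpha)$. The average of $(Y,Z)$ and $(Y',Z')$ solves the backward equation for the averaged data, with $\Delta_T\ge0$ and $\Delta_t\ge\frac{c_0}4(|X_t-X_t'|^2+|u_t-u_t'|^2)$. Now apply (2.2) and (2.4). Midpoint convexity and continuity give convexity.

(ii) Assumptions (A2)–(A3) imply $f(t,x,0,0,u)\ge c|x|^2-C$, so (5.2) follows from (2.3). The upper bound for the value is obtained with $\xi=0$, and its convexity follows from (i).

(iii) Freezing the past up to time $t$ gives an admissible continuation for almost every $\omega$, and $Y_t(\omega)=J(t,X_t(\omega);\alpha^{t,\omega})$. This is the standard conditioning argument on Wiener space; compare [5]. By (2.1), the value at time $t$ is $\inf_jJ(t,\cdot\,;\alpha_j)$ for a dense sequence $(\alpha_j)$ in the class under consideration. Suppose that $Y_t>J(t,X_t;\alpha_j)$ on an event of positive probability. Switching to $\alpha_j$ on that event lowers $Y_0$, by the strict comparison theorem for BSDEs [8]. This contradicts optimality. $\square$

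**Proof of Lemma 11.** In the variables $(u,\dot\xi)$, the class $\mathcal U^N$ is a bounded, closed, convex subset of $L^2$, on which $J$ is convex and continuous. So it contains a minimizer $\alpha^N$, and $J(\alpha^N)\to V$ by Lemma 2. We show that $E|\xi^N_T|^4$ is bounded in $N$. Let $(X,Y,Z)$ be the trajectory of $\alpha^N$.

By Lemma 10(ii) and convexity,
$$
|V^N(t,x)-V^N(t,x')|\le C(1+|x|+|x'|)|x-x'|.
$$
By Lemma 10(iii), $Y_t=V^N(t,X_t)$. With $\Delta W=W_{t+h}-W_t$, it follows that

$$
\begin{aligned}
\big|E[Y_{t+h}\Delta W\mid\mathcal F_t]\big|&=\big|E\big[\big(V^N(t+h,X_{t+h})-V^N(t+h,X_t)\big)\Delta W\mid\mathcal F_t\big]\big|\\
&\le C(1+|X_t|)h+C_N(1+|X_t|^2)h^{3/2}.
\end{aligned}
$$

By the backward equation, $h^{-1}E[Y_{t+h}\Delta W\mid\mathcal F_t]\to Z_t$ in $L^1$ for almost every $t$. Hence $|Z_t|\le C(1+|X_t|)$ a.e., with $C$ independent of $N$.

Choose $C_0$, independent of $N$, such that $Y+C_0\ge0$. Put $S_t=Y_t+C_0+K\xi^N_t$. Then $dS=-f\,dt+Z\,dW$, and for some $c_1>0$,

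$$
-f\le-c|X|^2+C(1+|Y|+|Z|)\le-c_1|Z|^2+C(1+S).
$$

Gronwall's lemma gives

$$
K\xi^N_T\le S_T\le C\Big(1+\sup_{t\le T}\Big[\int_0^tZ\,dW-c_1\int_0^t|Z|^2ds\Big]\Big).
$$

By the exponential supermartingale inequality, the supremum exceeds $a$ with probability at most $e^{-2c_1a}$. Since all $K_i$ are positive, $\sup_NE|\xi_T^N|^4<\infty$.

The triples $(u^N,\xi^N,\xi^N_T)$ are therefore bounded in $L^4$. By reflexivity and Mazur's lemma, suitable convex combinations of the tails of this sequence converge in $\varrho$ to some $\bar\alpha\in\mathcal U$. Convexity of $J$ and (2.1) give $J(\bar\alpha)=V$. $\square$
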